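# Knockout Hierarchies of Discretized Learning Automata: Limits on Accuracy, Positioning of the Actions, and the Price of a Balanced Tree

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper studies how accurate a hierarchy of absorbing two-action learning automata can be made by choosing its tree and positioning its $r=2^N$ actions. The hierarchies operate from the leaves upward. Each subautomaton is a discretized reward-inaction automaton with a flat output function and resolution at most $n$, and it passes on only its winner, so that comparisons follow the Bradley–Terry law. We bound the accuracy of all such hierarchies, including adaptive ones. Without initial estimates, the worst-case ratio between the best possible accuracy and that of the balanced tree is $r^{\gamma+o(1)}$, where $\gamma=1-(1+\ln\ln2)/\ln2=0.08607\ldots$. With a trial period of any length, a new positioning algorithm that needs no knowledge of the environment is within a factor $O(r^\gamma\log r)$ of the best hierarchy. We also determine the optimal accuracy exponent without initial estimates when there are finitely many reward levels and all but a polynomially small fraction of the actions lie at the lowest one. Finally, we disprove both parts of a conjecture of Adler, Cao, Karp, Peköz, and Ross on random knockout tournaments.**

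Index Terms—**Hierarchical learning automaton, positioning algorithm, accuracy, knockout tournament, Bradley–Terry model**

## I. Introduction

A learning automaton searches for the best of several actions by trying them in an environment that answers with rewards and penalties. An absorbing automaton eventually commits to one action. Its accuracy is the probability that this action is the optimal one.

When the actions are many, small automata can be joined in a tree [2], [4]. In his hierarchical discretized pursuit nonlinear (HDPN) automaton, Papadimitriou [1] observed that the accuracy depends on where the actions are placed. He ranked them in a short trial period, paired high ranks with low ranks on a balanced binary tree, and found by simulation that this improves on random positioning. He suggested the method for hierarchical schemes in general. Omslandseter, Jiao, and Oommen [5] later ordered the actions by their estimates to gain speed.

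This raises a general question. Given the resolution of the subautomata and the length of the trial period, what accuracy can *any* tree and *any* positioning reach?

We study the question for hierarchies in which each subautomaton compares two actions and sends the winner upward. This is the picture by which the positioning of [1] is motivated. The HDPN itself updates its levels concurrently from a shared estimator, and our theorems do not concern that update rule.

A hierarchy of this kind is a knockout tournament. Particular seedings of balanced tournaments are compared in [6]–[8]. For random positioning, Maurer [9] proved that balanced trees are the most accurate for certain classes of winning probabilities, including the case in which all nonoptimal players are equal. Adler, Cao, Karp, Peköz, and Ross [10] treated general Bradley–Terry weights $v_1\ge\cdots\ge v_r$. They proved that the best player wins with probability at least $v_1/\sum_jv_j$, and they gave an upper bound in terms of its average chance in one match. They conjectured that, among formats with random pairings, the balanced format is always the most accurate and the format with one match per round is always the least accurate.

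In this paper, we prove an upper bound on the accuracy that holds for every tree and every positioning. We use it to find the exact worst-case exponent by which the balanced tree falls short, and to give a guarantee for a new positioning algorithm. We also show that the format conjectured in [10] to be the worst can beat the one conjectured to be the best by a power of $r$.

Section II describes the hierarchies, and Section III defines them formally. The bounds on accuracy are stated in Section IV. Section V compares them with earlier schemes and settles the conjecture. Section VI concludes, and the Appendix contains the proofs.

## II. The Knockout Hierarchies

### A. The Subautomata

A subautomaton with even resolution $n'$ has states $0,\ldots,n'$ and starts at $n'/2$. In every interior state, it selects each of its two actions with probability $1/2$. A reward moves it one step toward the end state of the selected action, and a penalty leaves it in place. The end states are absorbing.

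This is a discretized reward-inaction automaton [3]. Its flat output function is the limit of the nonlinear output function of [1] as the exponent, which is $0.01$ there, tends to zero. By the gambler's ruin formula, an action with reward probability $d_i$ defeats one with reward probability $d_j$ with probability

$$\frac{d_i^{\,n'/2}}{d_i^{\,n'/2}+d_j^{\,n'/2}}.\tag{1}$$

The three hierarchies below use the largest permitted resolution $n$ at every vertex.

### B. The Balanced Hierarchy

The $r=2^N$ actions are placed uniformly at random on the leaves of a complete binary tree.

### C. The Cohort Positioning Algorithm

The trial period selects each action $Z$ times. The algorithm then shapes the tree according to the results.

Step 1: Rank the actions by their numbers of rewards, breaking ties at random.

Step 2: Let cohort $0$ consist of the action of rank $1$. For $s=1,\ldots,N$, let cohort $s$ consist of ranks $2^{s-1}+1,\ldots,2^s$.

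Step 3: Place each cohort at random on a complete binary tree of its own.

Step 4: Join these $N+1$ trees by a binary tree of height $J=\lceil\log_2(N+1)\rceil$.

Randomization within cohorts is borrowed from Schwenk [7], who spreads each cohort across a balanced bracket. Keeping similar estimates together is in the spirit of [5]. Giving short paths to high ranks is the idea behind the integer codes of Elias [11].

### D. The Stretched Hierarchy

A *gate* is a subautomaton inserted above a vertex. It compares the action arriving from below with the action on a new leaf.

Fix $\lambda\ge1$. Let $B=2^{\lceil\log_2(1+\lambda)\rceil}$, and suppose that $r\ge2B$. Start with a complete binary tree on $r/B$ leaves, called the *core*. Above every core vertex of height $t\ge1$, insert a chain of
$$\lfloor\lambda t\rfloor-\lfloor\lambda(t-1)\rfloor-1$$
gates. This uses at most $(1+\lambda)r/B\le r$ leaves. Use the remaining leaves in chains of gates directly above the core leaves, spread as evenly as possible. Position the actions at random, and call the result $S(\lambda)$.

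The gates help because a comparison with a weak action can separate the optimal action from its rivals more efficiently than a comparison between two rivals.

## III. Formal Definition of a Hierarchical Scheme

The environment is stationary. Its actions $a_1,\ldots,a_r$ have reward probabilities $1>d_1>d_2\ge\cdots\ge d_r>0$. Except in Theorem 5(b), $r=2^N$ with $N\ge1$.

Define the *weights* $v_i=(d_i/d_1)^{n/2}$, so that $1=v_1>v_2\ge\cdots\ge v_r>0$. Every such list comes from some environment. By (1), $a_i$ defeats $a_j$ at resolution $\beta n$ with probability $v_i^\beta/(v_i^\beta+v_j^\beta)$.

A *scheme with trial length $Z\ge0$* operates as follows.

1) It receives the actions under uniformly random labels.
2) It observes the number of rewards of each action in $Z$ trials.
3) It chooses two surviving actions and a resolution at most $n$. It observes the winner and discards the loser.
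4) It repeats step 3 until one action remains.

Its choices may depend on all earlier observations, on private randomness, and even on the unordered list of reward probabilities. The definition therefore covers every tree, every positioning based on the trial counts, level-dependent resolutions, and adaptive repositioning.

The *accuracy* $A$ is the probability that $a_1$ remains, and the *loss* is $L=-\ln A$. When $L$ is small, it is close to the error probability $1-A$. We write $A_Z^*$ for the supremum of the accuracy over all schemes with trial length $Z$, and $L_Z^*=-\ln A_Z^*$. The subscripts "bal" and "coh" refer to Sections II-B and II-C.

For a nonempty set $U$ of nonoptimal actions, define $\tau(U)\ge0$ by

$$\sum_{j\in U}e^{-\tau(U)/v_j}=1.$$

Put $\tau(\emptyset)=0$ and $\tau=\tau(\{2,\ldots,r\})$. Enlarging $U$ cannot decrease $\tau(U)$. Also put

$$\gamma=\max_{x\ge0}\,[\log_2(1+x)-x]=1-\frac{1+\ln\ln2}{\ln2}.\tag{2}$$

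A *layered family* is a sequence of environments, with $r\to\infty$, given by finitely many fixed numbers $0<y<w_1<\cdots<w_C<1$ and $0<\nu_c<1$. It has one optimal action and $m_c=r^{\nu_c+o(1)}$ actions of weight $w_c$. All other actions have weight $y$.

## IV. Bounds on the Accuracy

The proofs of the following theorems appear in the Appendix.

**Theorem 1:** In every environment,

$$\left(1+\frac{\tau+2v_2}{\ln r}\right)^{-N}\le A_{\rm bal}\le A_0^*\le\min\left\{e^{-\tau},\frac1{1+v_2}\right\}.\tag{3}$$

Consequently,

$$\frac{L_{\rm bal}}{\ln r}\le\log_2\left(1+\frac{L_0^*+2v_2}{\ln r}\right).\tag{4}$$

In particular,

$$A_{\rm bal}\ge e^{-2}r^{-\gamma}A_0^*,\qquad L_{\rm bal}\le(L_0^*+2v_2)\log_2e,\qquad 1-A_{\rm bal}\le6(1-A_0^*).\tag{5}$$

The next theorem compares cohort positioning with every scheme that has the same trial period.

**Theorem 2:** In every environment and for every $Z\ge0$,

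$$L_{\rm coh}\le\min\left\{(L_Z^*+3v_2)\log_2e,\;\;L_Z^*+3v_2+\gamma\ln r\right\}+J\ln(1+v_2).$$

In particular, $A_{\rm coh}\ge r^{-\gamma}A_Z^*/(41N)$.

For layered families without a trial period, the optimal exponent can be found exactly.

**Theorem 3:** In a layered family, let

$$\lambda^*=\max\left\{1,\;\max_c\frac{\nu_c}{\log_2(1+y/w_c)}\right\}.$$

Then $L_0^*=(\lambda^*+o(1))N\ln(1+y)$. For every fixed $\lambda>\lambda^*$, the loss of $S(\lambda)$ is at most $(\lambda+o(1))N\ln(1+y)$. If $\lambda^*>1$, then $A_0^*/A_{\rm bal}$ grows at least as a positive power of $r$.

One may draw $\lambda$ from a fixed distribution that gives positive mass to every rational number above $1$, and use the balanced tree when $r<2B$. By Theorem 3, this single nonadaptive scheme attains the optimal exponent in every layered family.

The last theorem of this section shows that the curve in (4), the exponent $\gamma$, and the coefficient $\log_2e$ in (5) are sharp.

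**Theorem 4:**

(a) For every $x\in(0,1)$ and $\varepsilon>0$, there is a layered family in which, for all large $r$,
$$L_0^*\le(x+\varepsilon)\ln r\qquad\text{and}\qquad L_{\rm bal}\ge(\log_2(1+x)-\varepsilon)\ln r.$$
The supremum of $A_0^*/A_{\rm bal}$ over all $r$-action environments is $r^{\gamma+o(1)}$.

(b) For every $\varepsilon>0$, there is an environment with $1-A_{\rm bal}<\varepsilon$, with $v_2<\varepsilon L_0^*$, and with
$$1-A_{\rm bal}>(\log_2e-\varepsilon)(1-A_0^*).$$

In both parts, a stretched hierarchy achieves the improvement. Even at accuracies close to one, the balanced tree can thus make 44% more errors than another fixed tree built from the same $r-1$ subautomata.

## V. Comparison with Earlier Schemes

Theorem 1 determines the optimal loss without a trial period up to an absolute constant. Let $R=\max_{j\ge2}v_j\ln j$. The definition of $\tau$ gives $\tau\ge v_j\ln(j-1)$. It also gives $\tau\le2R$, because $\sum_{j\ge2}j^{-2}<1$. Hence (3) yields

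$$R/2\le L_0^*\le L_{\rm bal}\le8R.$$

For comparison, the lower bound on accuracy in [10] gives $L_{\rm bal}\le\ln\sum_jv_j$. When all nonoptimal weights equal a very small $x$, that bound is about $rx$, whereas $R=x\ln r$.

No positioning confined to the balanced tree, including that of [1], can satisfy Theorem 2. If all nonoptimal weights equal $x$, such a positioning has accuracy at most $(1+x)^{-N}$ for every $Z$. Cohort positioning reaches at least $(1+x)^{-J}$ in the limit $Z\to\infty$. As $x\to1$, the ratio of these bounds tends to $r/2^J\ge r/(2N)$.

We now turn to the conjecture of [10]. A *format* specifies the number of matches in each round, and the participants of each round are drawn and paired at random. For $r=2^N+k$ with $0\le k<2^N$, the *balanced format* has $k$ simultaneous preliminary matches followed by $N$ full rounds. When $k=0$, it is equivalent to the balanced hierarchy. The *sequential format* has one match per round, and we denote its accuracy by $A_{\rm seq}$.

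**Theorem 5:**

(a) Let $r=2^N$. Give one action weight $1$, give $\lfloor r^{0.181}\rfloor$ actions weight $1/2$, and give the others weight $1/20$. For all sufficiently large $N$,
$$A_{\rm seq}\ge r^{0.001}A_{\rm bal}.$$
Hence the balanced format need not be the most accurate, and the sequential format need not be the least accurate.

(b) There is an environment with $66$ actions in which the format $(1,1,32,16,8,4,2,1)$ is strictly more accurate than the balanced format $(2,32,16,8,4,2,1)$.

## VI. Conclusion

For knockout hierarchies of bounded resolution, one upper bound controls every choice of tree and positioning. Without initial estimates, the balanced tree falls short of the optimum by a factor of at most $e^2r^{\gamma}$, and stretched trees show that the exponent is exact. With initial estimates, cohort positioning retains this guarantee up to a logarithmic factor.

These results concern accuracy at a given resolution and make no claim about the number of iterations. Whether one environment-independent hierarchy is within a factor $r^{o(1)}$ of the optimum in every environment remains open.

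## Appendix

The *score* of an action is its number of trial rewards plus an independent uniform variable on $(0,1)$. The scores determine the ranking of Section II-C. Let $D$ be the set of actions ranked above $a_1$. Let $X_1,\ldots,X_r$ be independent exponential variables with means $v_1,\ldots,v_r$, independent of the scores.

The first lemma combines the exponential lifetimes of the gladiator game [12] with the symmetry argument of Bahadur and Goodman [13].

**Lemma 1:** We have
$$A_0^*\le\Pr\{X_1>X_j\text{ for all }j\ge2\},\qquad A_Z^*\le\Pr\{X_1>X_j\text{ for all }j\in D\}.$$

*Proof:* We first simulate an arbitrary scheme from the scores and the $X_i$. Give $a_i$ a clock with initial value $X_i$.

To compare $a_i$ and $a_j$ at resolution $\beta n$, draw independent positive variables $S,S'$ with Laplace transform $e^{-t^\beta}$. These exist for $0<\beta<1$ [14, Sec. XIII.6], and for $\beta=1$ we take $S=S'=1$. Put $\xi=S/S'$, and let the current clocks be $x_i,x_j$. If $\xi x_i>x_j$, then $a_i$ wins and its clock becomes $x_i-x_j/\xi$. Otherwise $a_j$ wins and its clock becomes $x_j-\xi x_i$.

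Condition on the labeling, the scores, and all earlier choices, winners, and values of $\xi$. By lack of memory, the surviving clocks remain independent exponentials with their original means. Hence $a_i$ wins with probability

$$E\frac{v_iS}{v_iS+v_jS'}=\int_0^\infty\beta v_i^\beta t^{\beta-1}e^{-t^\beta(v_i^\beta+v_j^\beta)}dt=\frac{v_i^\beta}{v_i^\beta+v_j^\beta},$$

as required. The simulation does not use the identities of the actions. Therefore no scheme is more accurate than the Bayes rule that sees the pair (score, $X$) of every label.

Let $f_i$ be the density of this pair for $a_i$. The ratio $f_1/f_j$ is nondecreasing in both coordinates. Suppose that label $k$ exceeds label $k'$ in both coordinates. In any labeling that puts $a_1$ at $k'$, exchanging the actions at $k$ and $k'$ does not decrease the likelihood. So $k$ is at least as likely as $k'$ to be optimal.

Among the labels of greatest posterior probability, choose the one with the largest $X$. This Bayes rule never selects a label that another label exceeds in both coordinates, which proves the second bound. For $Z=0$, omit the score coordinate. The same argument then shows that selecting the largest $X$ is a Bayes rule. ∎

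**Lemma 2:** For a nonempty set $U$ of nonoptimal actions and $0<c\le1$,

$$\int_0^\infty\exp\Big(-t-c\sum_{j\in U}e^{-t/v_j}\Big)dt\le c^{-v_2}e^{-\tau(U)}.$$

*Proof:* The numbers $p_j=e^{-\tau(U)/v_j}$ sum to one. Define $b$ by $1/b=\sum_jp_j/v_j$, so that $0<b\le v_2$. Jensen's inequality gives

$$\sum_je^{-t/v_j}=\sum_jp_je^{(\tau(U)-t)/v_j}\ge e^{(\tau(U)-t)/b}.$$

Insert this bound, extend the integral to the real line, and substitute $z=ce^{(\tau(U)-t)/b}$. The result is $c^{-b}\Gamma(1+b)e^{-\tau(U)}$, and $\Gamma(1+b)\le1$. ∎

**Lemma 3:** Let $h$ items carry numbers $p_j\in[0,1]$ with mean $\bar p$. Draw $k$ of them without replacement. Suppose that at every draw, given the earlier draws, a remaining item with a larger number is at least as likely as one with a smaller number. Then
$$E\prod_{j\text{ drawn}}(1-p_j)\le e^{-k\bar p}.$$

*Proof:* The cases $k=0$ and $k=h$ are immediate. Otherwise, put $c=(k-1)/(h-1)$ and let $P$ be the first number drawn. By induction on $k$, the expectation is at most $e^{-ch\bar p}E[(1-P)e^{cP}]$.

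The function $(1-p)e^{cp}$ is concave and nonincreasing on $[0,1]$, and $EP\ge\bar p$. Hence $E[(1-P)e^{cP}]\le(1-\bar p)e^{c\bar p}\le e^{-(1-c)\bar p}$. Finally, $ch+1-c=k$. ∎

The remaining lemmas use the *forced run* of a scheme. In it, $a_1$ is declared the winner of all its comparisons, and the other comparisons keep their usual laws. Let $W_1,W_2,\ldots$ be the weights of the opponents of $a_1$, and let $\beta_1n,\beta_2n,\ldots$ be the resolutions used against them. Write $\hat E$ for expectation in the forced run. Summing over the runs that $a_1$ wins gives

$$A=\hat E\prod_l\big(1+W_l^{\beta_l}\big)^{-1}.\tag{6}$$

If all resolutions equal $n$, Jensen's inequality yields

$$L\le\hat E\sum_l\ln(1+W_l).\tag{7}$$

**Lemma 4:** Place $a_1$ and a set $U_0$ of $2^h-1$ nonoptimal actions, where $h\ge1$, at random on a complete binary tree with all resolutions equal to $n$. Then

$$\hat E\sum_{l=1}^hW_l\le\frac{\tau(U_0)+2v_2}{\ln2}.$$

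*Proof:* Let $\mu(U)$ be the mean weight in $U$, and put

$$\Phi(U)=\min_{t\ge0}\Big[t+\sum_{j\in U}v_je^{-t/v_j}\Big].$$

This is the Lai–Robbins bound [15] on $E\max_{j\in U}X_j$, which we use as a potential. For any positive probability vector $(q_j)$, the inequality $e^z\ge1+z$ gives $v_je^{-t/v_j}\ge q_jv_j(1-\ln q_j)-q_jt$. Therefore

$$\Phi(U)\ge\sum_{j\in U}q_jv_j(1-\ln q_j).\tag{8}$$

Let $U$ and $U'$ be the nonoptimal survivors before and after a level of the forced run. Suppose that $k=|U|\ge3$, and take all expectations given $U$. By symmetry, the $k+1$ survivors are paired uniformly at random. The opponent of $a_1$ thus has mean weight $\mu=\mu(U)$. Action $j\in U$ survives with probability $\varphi_j-1/(2k)$, where

$$\varphi_j=\varphi(v_j),\qquad\varphi(v)=\frac1k\sum_{i\in U}\frac v{v+v_i}.$$

Since $\sum_j\varphi_j=k/2>1$, there is a $t>0$ for which the numbers $q_j=\varphi_je^{-t/v_j}$ sum to one. Using this $t$ in the definition of $\Phi(U')$ gives $\hat E\Phi(U')\le t+\sum_jq_jv_j$. Together with (8), this gives

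$$\Phi(U)-\hat E\Phi(U')\ge\sum_jq_j(-v_j\ln\varphi_j).$$

We have $\varphi(v)=Ee^{-X_I/v}$, with $I$ uniform on $U$. Thus $\varphi(v)^v$ is the power mean of order $1/v$ of $e^{-X_I}$, and so $-v\ln\varphi(v)$ is nondecreasing in $v$. The number $q_j$ also increases with $v_j$. Chebyshev's sum inequality and the bound $-\ln\varphi\ge\ln2+1-2\varphi$ now give

$$\Phi(U)-\hat E\Phi(U')\ge\frac1k\sum_j(-v_j\ln\varphi_j)\ge\mu\ln2+\mu-b,\qquad b=\frac2k\sum_jv_j\varphi_j.$$

Chebyshev's inequality also gives $b\ge\mu$. Since $|U'|=(k-1)/2$, we have $\hat E\mu(U')=(kb-\mu)/(k-1)\ge b$. Hence $\Psi=\Phi-\mu$ satisfies

$$\Psi(U)-\hat E\Psi(U')\ge\mu(U)\ln2.$$

Sum this over the first $h-1$ levels. We have $\Psi(U_0)\le\tau(U_0)+v_2$, and $\Psi$ vanishes on singletons. The last opponent contributes at most $v_2$, which proves the lemma. ∎

For $0<x<1$, put $\psi_x(s)=\ln(1+x(e^s-1))$. This function is strictly convex, with $\psi_x(0)=0$ and $0<\psi_x'<1$. It satisfies $\ln(1+w)=\psi_x(\ln(1+w/x))$.

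**Lemma 5:** Suppose that $m\ge1$ actions have weight exactly $x<1$ and that all weights are at least $y>0$.

(a) $L_0^*\ge\kappa\ln(m+1)$, where $\kappa=\ln(1+y)/\ln(1+y/x)$.

(b) If $0\le\eta\le1$ and $\ln(1+v_j)\ge\alpha+\eta\ln(1+v_j/x)$ for all $j\ge2$, then $L_{\rm bal}\ge N\alpha+\eta\ln(m+1)$.

(c) $L_{\rm bal}\ge N\psi_x\big(N^{-1}\ln(m+1)\big)$.

*Proof:* Fix the rules of a scheme with $Z=0$, and lower the weight of $a_1$ to $x$. The law of the forced run does not change. There are now $m+1$ interchangeable actions, so each of them wins with probability at most $1/(m+1)$. The identity corresponding to (6) gives

$$\hat Ee^{-T}\le\frac1{m+1},\qquad T=\sum_l\ln\big(1+(W_l/x)^{\beta_l}\big).\tag{9}$$

Convexity of $\psi_x$ shows that $\ln(1+w)\ge\kappa\ln(1+w/x)$ for $w\ge y$. Also, $W_l^{\beta_l}\ge y$ and $x^{\beta_l}\ge x$. Hence (6) gives $A\le\hat Ee^{-\kappa T}\le(\hat Ee^{-T})^\kappa$, and (a) follows from (9).

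In the balanced hierarchy, $a_1$ has exactly $N$ opponents. Thus $A_{\rm bal}\le e^{-N\alpha}\hat Ee^{-\eta T}$, and (b) follows in the same way. For (c), apply (b) to the tangent of $\psi_x$ at $N^{-1}\ln(m+1)$. ∎

**Lemma 6:** In a layered family with $\lambda>\lambda^*$, the loss of $S(\lambda)$ is at most

$$(\lambda N+B)\big(\ln(1+y)+\varepsilon_rv_2\big).$$

Here $\varepsilon_r\to0$, and $\varepsilon_r$ depends only on $r$, $\lambda$, the counts $m_c$, and the ratios $y/w_c$.

*Proof:* Every leaf has depth at most $\lambda N+B$. Fix the leaf of $a_1$. Each of its opponents is the winner at some vertex $u$ whose subtree does not contain $a_1$.

An action of weight $w_c$ wins each comparison with conditional probability at most $p=w_c/(w_c+y)$, and $p>1/2$. So the probability that the winner at $u$ has weight $w_c$ is at most

$$\frac{m_c}{r-1}\sum_{\text{leaves }z\text{ of the subtree}}p^{\operatorname{dist}(z,u)}.$$

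If $u$ is a leaf, the sum is one. Otherwise, $u$ is a core vertex of some height $t$ or a gate in the chain of such a vertex. Assign each core leaf to itself, and each gate leaf to the core vertex at the foot of its chain. Every core vertex receives at most $B$ leaves.

The subtree contains $2^i$ core vertices of height $t-i$. For $i\ge1$, their leaves are at distance at least
$$\lfloor\lambda(t-1)\rfloor-\lfloor\lambda(t-i)\rfloor+1\ge\lambda(i-1)$$
from $u$. The sum is therefore at most

$$B\sum_{i=0}^N2^ip^{\lambda(i-1)}\le B2^\lambda(N+1)\max\{1,rp^{\lambda N}\}.$$

The resulting bound on the probability is
$$r^{o(1)}\max\big\{r^{\nu_c-1},\,r^{\nu_c-\lambda\log_2(1+y/w_c)}\big\},$$
which tends to zero. Let $\varepsilon_r$ be the sum of these bounds over $c$, and apply (7). ∎

**Proof of Theorem 1:** Conditioning on $X_1=t$ in Lemma 1 gives

$$A_0^*\le\int_0^\infty e^{-t}\prod_{j\ge2}(1-e^{-t/v_j})\,dt\le e^{-\tau},$$

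where the last step is Lemma 2 with $c=1$. Lemma 1 also gives $A_0^*\le\Pr\{X_1>X_2\}=1/(1+v_2)$. The lower bound in (3) follows from (7), concavity of the logarithm, and Lemma 4.

Since $\tau\le L_0^*$, we obtain (4). The bounds $\log_2(1+z)\le z+\gamma$ and $\log_2(1+z)\le z\log_2e$ give the first two parts of (5). Finally, $v_2\le\log_2(1+v_2)\le L_0^*\log_2e$, so $L_{\rm bal}\le6L_0^*$. Hence $1-A_{\rm bal}\le1-(A_0^*)^6\le6(1-A_0^*)$. ∎

**Proof of Theorem 2:** If $a_1$ falls in cohort $s$, let $H$ be the set of the other actions among the first $2^s$ ranks. For $s\ge1$, we have $D\subseteq H$ and $|D|\ge|H|/2$.

Condition on $H$ and on the rank of $a_1$, and reveal $D$ from the top of the ranking downward. Consider two unrevealed actions $j,j'\in H$ with $v_j\ge v_{j'}$. On the event that $j'$ comes next, exchange their scores. This preserves the conditioning, puts $j$ next, and does not decrease the density, because binomial likelihood ratios are monotone. Thus Lemma 3 applies with $p_j=e^{-t/v_j}$, and conditionally

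$$E\prod_{j\in D}(1-e^{-t/v_j})\le\exp\Big(-\frac12\sum_{j\in H}e^{-t/v_j}\Big).$$

Apply Lemmas 1 and 2, using the trivial bound $1$ when $s=0$. We obtain

$$A_Z^*\le2^{v_2}Ee^{-\tau(H)}.\tag{10}$$

Now run cohort positioning and condition on the ranking. The other members of the cohort of $a_1$ lie in $H$. Put $Q=e^{-\tau(H)-2v_2}$. We have both $\ln(1+w)\le w$ and, by (2), $\ln(1+w)\le(w+\gamma)\ln2$. By (7) and Lemma 4, $a_1$ wins its cohort with probability at least
$$\max\{Q^{\log_2e},\,r^{-\gamma}Q\}.$$
This also holds if the cohort is a singleton.

At most $J$ comparisons remain, and $a_1$ wins each with conditional probability at least $1/(1+v_2)$. By (10), $EQ\ge e^{-3v_2}A_Z^*$. Jensen's inequality now proves the first assertion. The second follows from $2^J\le2N$ and $2e^3<41$. ∎

**Proof of Theorem 3:** Apply Lemma 5(a) with $x=w_c$ for each $c$, and also with $x=y$. This gives $L_0^*\ge(\lambda^*-o(1))N\ln(1+y)$. Lemma 6 gives the bound for $S(\lambda)$, and letting $\lambda\downarrow\lambda^*$ determines $L_0^*$.

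If $\lambda^*>1$, choose $c$ with $\nu_c\ln2=\lambda^*s_0$, where $s_0=\ln(1+y/w_c)$. Lemma 5(c) and strict convexity give

$$\liminf L_{\rm bal}/N\ge\psi_{w_c}(\lambda^*s_0)>\lambda^*\psi_{w_c}(s_0)=\lambda^*\ln(1+y).$$

This proves the last assertion. ∎

**Proof of Theorem 4:** Take $m=\lfloor r^\nu\rfloor$ actions of weight $x$, and let the other nonoptimal actions have weight $y<x$.

(a) Theorem 3 and Lemma 5(c) give

$$\lim\frac{L_0^*}{\ln r}=\max\Big\{\log_2(1+y),\,\frac{\nu\ln(1+y)}{\ln(1+y/x)}\Big\},\qquad\liminf\frac{L_{\rm bal}}{\ln r}\ge\log_2\big(1+x(2^\nu-1)\big).$$

As $y\to0$ and $\nu\to1$, the right sides tend to $x$ and $\log_2(1+x)$. The choice $x=\log_2e-1$ attains the maximum in (2). The matching upper bound on $A_0^*/A_{\rm bal}$ is in (5).

(b) Put $y=\theta x$, where $0<\log_2(1+\theta)<\nu$, and fix $\lambda>\nu/\log_2(1+\theta)$. Lemma 6 gives $L_0^*\le x(\lambda N+B)(\theta+\varepsilon_r)$, with $\varepsilon_r$ independent of $x$. Lemma 5(c) and (7) give
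$$N\ln(1+x(2^\nu-1))\le L_{\rm bal}\le Nx.$$
For fixed $r$, both losses tend to zero with $x$, and

$$\liminf_{x\to0}\frac{1-A_{\rm bal}}{1-A_0^*}\ge\frac{N(2^\nu-1)}{(\lambda N+B)(\theta+\varepsilon_r)}.$$

Let $r\to\infty$, then $\lambda\downarrow\nu/\log_2(1+\theta)$, and finally $\theta\to0$ and $\nu\to1$. The right side tends to $\log_2e$. Moreover, $L_0^*\ge\tau\ge v_2\ln m$, so $v_2<\varepsilon L_0^*$ for large $r$. ∎

**Proof of Theorem 5(a):** Put $x=1/2$, $y=1/20$, and $m=\lfloor r^{0.181}\rfloor$. The proof uses the fact that sequential and simultaneous play thin a population at different rates, which was observed for a constant upset probability in [16].

Consider the forced run of the sequential format. Call the round in which $i$ actions remain stage $i$. Let $I$ be the set of stages at which $a_1$ plays. The events $\{i\in I\}$ are independent and have probabilities $2/i$, so $\hat E|I|\le2\ln r$.

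Condition on $I$, and fix an action of weight $x$. If it is present at a stage $k\in I$, it is eliminated there with probability $1/(k-1)$. If it is present at a stage $k\notin I$, it plays with probability $2/(k-1)$ and then loses with probability at least $y/(x+y)=1/11$. It therefore reaches stage $i$ with probability at most

$$\prod_{k=i+1}^r\Big(1-\frac{2}{11(k-1)}\Big)\le(i/r)^{2/11}.$$

It meets $a_1$ at a given stage $i\in I$ with probability at most $(i/r)^{2/11}/(i-1)\le2r^{-2/11}$. A union bound and (6) give

$$A_{\rm seq}\ge\hat E\Big[(1+y)^{-|I|}\big(1-2mr^{-2/11}|I|\big)\Big]\ge\big(1-4mr^{-2/11}\ln r\big)\,\hat E(1+y)^{-|I|}.$$

The second step holds because both factors decrease with $|I|$. Furthermore,

$$\hat E(1+y)^{-|I|}=\prod_{i=2}^r\Big(1-\frac2{21i}\Big)\ge\prod_{i=2}^r\Big(1-\frac1i\Big)^{2/21}=r^{-2/21}.$$

Since $0.181<2/11$, we obtain $A_{\rm seq}\ge(1-o(1))r^{-2/21}$.

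For the balanced format, apply Lemma 5(b) to the line through $(\ln1.1,\ln1.05)$ and $(\ln2,\ln1.5)$. Its slope is $\eta=\ln(10/7)/\ln(20/11)=0.5966\ldots$, and so

$$\frac{L_{\rm bal}}{\ln r}\ge\log_21.05+\eta\,(0.181-\log_21.1)>0.0963>\frac2{21}+0.001.$$

This proves (a). ∎

**Proof of Theorem 5(b):** Take three *marked* actions of weights $1,x,x$ and $63$ actions of weight $y$. Put $q=1/(1+x)$.

Fix a tree and its three marked leaves. Two of the three upward paths merge first, and the third, the *outer* path, joins them later. We count three kinds of vertices:

- $k_1$ vertices lie strictly between the outer leaf and the second merge.
- $k_2$ vertices lie strictly between the two merges.
- $k_3$ vertices lie above the second merge.

Average over the position of $a_1$ among the marked leaves. As $y\to0$, the accuracy tends to $(q+2q^2)/3$ for every tree.

A marked action of weight $v$ loses to an unmarked one with probability $y/v+O(y^2)$. Use $1-q=xq$, and sum the first-order effects of such an upset over the three positions of $a_1$. The coefficient of $y$ is:

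- $-q^2+q^2=0$ at a vertex on either path leading to the first merge;
- $-q+2q^2$ at a vertex counted by $k_1$;
- $q-2q^2$ at a vertex counted by $k_2$;
- $-q-2q^2$ at a vertex counted by $k_3$.

The derivative of the accuracy at $y=0$ is therefore

$$\frac q3\big[(2q-1)(k_1-k_2)-(2q+1)k_3\big].$$

As $x\to0$, this tends to $K/3$, where $K=k_1-k_2-3k_3$. It suffices to show that the new format has the larger $EK$, since we may then take $x$ small and afterward $y$ small.

Let $V_i$ be the expected contribution to $K$ of the last six rounds when $i$ distinct marked paths enter them. Then $V_1=-18$. With two paths, the contributions to $k_1$ and $k_2$ cancel and $Ek_3\le\sum_{t\ge1}2^{-t}=1$, so $-3\le V_2\le0$. With three paths, the contribution to $k_1$ is $5-k_3$, and
$$Ek_3\ge\frac{31\cdot30+15\cdot14}{63\cdot62}>\frac14.$$
Hence $V_3\le4$. In this case, each of the three paths is the outer one with probability $1/3$.

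If the second preliminary match of the new format avoids the first winner, the two formats have the same law. Otherwise, four random actions are arranged as a chain $((\cdot,\cdot),\cdot)$ and a bye, instead of as two pairs. Table I compares these arrangements. The second column counts the placements of the marked actions among all $66$ positions. When none of the four is marked, the arrangements agree.

TABLE I
EXPECTED VALUE OF $K$ FOR THE TWO PRELIMINARY ARRANGEMENTS

| Marked among the four | Placements | Two pairs | Chain and bye |
|---|---|---|---|
| 1 | 7564 | $V_3+\frac13$ | $V_3+\frac5{12}$ |
| 2 | 372 | $\frac13V_2+\frac23V_3+\frac49$ | $\frac12V_2+\frac12V_3+\frac19$ |
| 3 | 4 | $V_2+1$ | $\frac14(3V_2-1+V_1)$ |

The gains in the three rows are
$$\frac1{12},\qquad-\frac13-\frac{V_3-V_2}{6}\ge-\frac32,\qquad-\frac{23+V_2}{4}\ge-\frac{23}4.$$
Their weighted sum is at least $7564/12-558-23>0$. ∎
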